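\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of Kato's Theorem on Optimal Static Execution with a Geometric Ornstein--Uhlenbeck Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a risk-neutral trader who sells a security on a deterministic schedule. The log-price is an Ornstein--Uhlenbeck process with linear market impact, and it starts high enough that the expected price falls in the absence of trading. For large holdings, Kato found the value function and showed that it is approached by an initial block sale, gradual selling, and a terminal block sale. His proof is an asymptotic analysis of discrete-time problems. We give a direct proof by one-variable calculus: one identity bounds the expected proceeds by an explicit functional, and two tangent-line inequalities maximize that functional. The proof does not need one of Kato's two lower bounds on the holdings. After a positive part is inserted, the same formula holds for holdings of any size.
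\end{abstract}

\noindent\textbf{Keywords}: Optimal execution, Market impact, Ornstein--Uhlenbeck process, Static strategies

\section{Introduction}

The optimal execution problem, which goes back to Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}, asks how to sell a large position when selling lowers the price. This effect is called market impact (MI). If the price recovers after a sale, the trader has a reason to spread sales over time. In the limit order book (LOB) models of Obizhaeva and Wang~\cite{OW} and Alfonsi et al.~\cite{AFS}, this leads to block trades at the two ends of the trading period and steady trading in between.

Kato~\cite{Kato} found a similar pattern when recovery comes from mean reversion of the log-price. His main theorem \cite[Theorem~4]{Kato} gives the value function of a risk-neutral seller who has large holdings, starts from a sufficiently high price, and uses static (deterministic) strategies. The proof passes to an $n$-period problem, shows that it is coercive, solves its Lagrange equations, expands the solution uniformly in $n$, and returns to continuous time. It takes eight lemmas and three propositions, one of which relies on convergence arguments from an earlier paper. We know of no other proof for positive volatility.

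In this paper, we prove the theorem directly. We write both the number of shares sold and the expected proceeds in terms of a single path $\xi$. This bounds the proceeds of every static strategy by Kato's own formula, evaluated at that strategy's path, and the formula can be maximized pointwise in time. No result of \cite{Kato} or of the papers below is used in the proof. Under the same assumption on the initial price, a variant of the argument also covers the intermediate holdings that \cite{Kato} does not treat.

Our method has clear precedents in the LOB literature. Predoiu et al.~\cite{PSS} express the execution cost through the impact process and apply Jensen's inequality. The closest argument to ours is that of Becherer et al.~\cite[Remark~3.10]{BBF}, who carry this idea over to multiplicative impact. Their setting, in which block trades are allowed, includes the zero-volatility case of Kato's model. They point out that the argument requires zero drift, whereas positive volatility acts here as a time-dependent drift. Hey et al.~\cite[Section~2.3]{Hey1}, \cite{Hey2} take the impact as the control and maximize pointwise in additive models, using a technique that they attribute to Fruth et al.~\cite{FSU}. Alfonsi and Infante Acevedo~\cite{AI} verify optimality in continuous time for an LOB with time-varying depth. The reduction of a problem that is linear in the derivative to a pointwise one is classical; see Spence and Starrett~\cite{SS}. Our contribution is to carry out such a reduction for Kato's problem, with its volatility and its constraints on the sign and the total amount of sales.

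Section~\ref{sec_model} recalls the model, Section~\ref{sec_main} states the results, and Section~\ref{sec_conclusion} concludes. The complete proofs are in Appendix~\ref{sec_proofs}.

\section{The Model}\label{sec_model}

We use the model and the notation of \cite{Kato}. Fix an MI coefficient $\alpha>0$, a mean-reversion speed $\beta>0$, a volatility $\sigma\geq0$, a level $F\in\mathbb{R}$, and a horizon $t>0$. The trader starts with cash $w\in\mathbb{R}$ and $\varphi\geq0$ shares, and the initial price is $s>0$.

An admissible strategy is a Borel function $\zeta:[0,t]\to[0,\infty)$ with $\int_0^t\zeta_r\,dr\leq\varphi$. We write $\mathcal{A}_t(\varphi)$ for the set of these functions. Given $\zeta$ and a Brownian motion $B$, the log-price $X$, the price $S$, and the cash holdings $W$ satisfy
\begin{equation}\label{model}
dX_r=\sigma\,dB_r+\beta(F-X_r)\,dr-\alpha\zeta_r\,dr,\qquad S_r=e^{X_r},\qquad dW_r=\zeta_rS_r\,dr,
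\end{equation}
with $X_0=\log s$ and $W_0=w$. The value function is
\[
V_t(w,\varphi,s)=\sup_{\zeta\in\mathcal{A}_t(\varphi)}\E[W_t].
\]
Put
\[
y=\frac{\sigma^2}{4\beta},\qquad y_r=e^{-2\beta r}y,\qquad z=\log s-F.
\]
As in \cite{Kato}, we assume throughout that $z>2y$. The expected price is then decreasing when the trader does not sell.

\section{Main Results}\label{sec_main}

Let $P(x)=e^{-\alpha x}(1-\alpha x)$, the derivative of $xe^{-\alpha x}$. The function $P$ is negative on $(1/\alpha,\infty)$. On $(-\infty,1/\alpha]$ it has a negative derivative and range $[0,\infty)$, so it has a decreasing inverse $P^{-1}:[0,\infty)\to(-\infty,1/\alpha]$. For $\lambda\geq0$, define
\begin{equation}\label{def_H}
H(\lambda)=\alpha\exp\left(\alpha\beta\int_0^tP^{-1}(e^{-y_r}\lambda/\alpha)\,dr-\alpha\varphi+z-y\right)-\lambda .
\end{equation}
The first term is positive, continuous, and nonincreasing in $\lambda$. Hence $H$ has a unique zero $\lambda^*$, and $\lambda^*>0$. We set
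\begin{equation}\label{def_xi_star}
\xi^*_r=P^{-1}(e^{-y_r}\lambda^*/\alpha)<1/\alpha .
\end{equation}
Finally, let $m_r(x)=\exp(F+y+y_r-\alpha x)$, and for a bounded Borel function $\xi$ on $[0,t]$ let
\begin{equation}\label{def_G}
L(\xi)=s\exp\left(-\alpha\varphi+\alpha\beta\int_0^t\xi_r\,dr\right),\quad
G(\xi)=\frac{s-L(\xi)}{\alpha}+\beta\int_0^t\xi_r\,m_r(\xi_r)\,dr .
\end{equation}

\subsection{The case of large $\varphi$}

\begin{theorem}\label{th_large}
Assume that $z>2y$ and $\varphi>z/\alpha$. Then $V_t(w,\varphi,s)=w+G(\xi^*)$, that is,
\begin{align*}
V_t(w,\varphi,s)=w&+\frac{s}{\alpha}\left(1-\exp\left(-\alpha\varphi+\alpha\beta\int_0^t\xi^*_r\,dr\right)\right)\\
&+\beta\int_0^t\xi^*_r\exp\left(F-\alpha\xi^*_r+(1+e^{-2\beta r})y\right)dr .
\end{align*}
Moreover, the quantities
\begin{gather*}
p^*=\xi^*_0+\frac{z-2y}{\alpha},\qquad
\zeta^*_r=\beta\xi^*_r+\frac{2\beta y_r}{\alpha(2-\alpha\xi^*_r)},\\
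q^*=\varphi-\beta\int_0^t\xi^*_r\,dr-\xi^*_t-\frac{z-y-y_t}{\alpha}
\end{gather*}
are positive, and the strategies
\begin{equation}\label{strategy}
\hat\zeta^\delta_r=\frac{p^*}{\delta}1_{[0,\delta]}(r)+\zeta^*_r+\frac{q^*}{\delta}1_{[t-\delta,t]}(r),\qquad 0<\delta<t,
\end{equation}
are admissible and satisfy $\E[W_t]\to V_t(w,\varphi,s)$ as $\delta\downarrow0$.
\end{theorem}

This is Theorem~4 of \cite{Kato}, together with the nearly optimal strategy that follows it there. Kato assumes in addition that $t\leq1$ and $\varphi>(1+\beta)/\alpha$.

\begin{rem}
It is stated in \cite{Kato}, just before the theorem, that $\lambda^*\leq\alpha e^{-y}$. This bound can fail when $\sigma>0$. Indeed,
\[
H(\alpha e^{-y})=\alpha e^{-y}\left(e^{c+z-\alpha\varphi}-1\right),\qquad c=\alpha\beta\int_0^tP^{-1}(e^{-y-y_r})\,dr>0,
\]
and $c$ depends on neither $z$ nor $\varphi$. If $\max\{2y,1+\beta\}<z<\alpha\varphi<z+c$, then Kato's conditions on $z$ and $\varphi$ hold but $\lambda^*>\alpha e^{-y}$. The formula for the value function is unaffected. We prove and use the bound $\lambda^*<\alpha$ instead.
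\end{rem}

\subsection{The case of arbitrary $\varphi$}

Write $x^+=\max\{x,0\}$. Let $\bar H$ be defined by \eqref{def_H} with $P^{-1}(\cdot)$ replaced by $(P^{-1}(\cdot))^+$. Like $H$, it has a unique zero $\bar\lambda>0$. The function
\[
\bar\xi_r=\left(P^{-1}(e^{-y_r}\bar\lambda/\alpha)\right)^+
\]
is continuous and nonincreasing in $r$. The following supplement is not needed for Theorem~\ref{th_large}.

\begin{theorem}\label{th_all}
Assume that $z>2y$. Then $V_t(w,\varphi,s)=w+G(\bar\xi)$ for every $\varphi\geq0$.
\end{theorem}

We have $\bar\xi\equiv0$ if and only if $\bar H(\alpha e^y)\geq0$, that is, $\varphi\leq(z-2y)/\alpha$. In this case the value is $w+s(1-e^{-\alpha\varphi})/\alpha$, which is Theorem~2 of \cite{Kato}. For $\sigma>0$, the range $z-2y<\alpha\varphi\leq\max\{z,1+\beta\}$ is not treated in that paper.

\subsection{Why is no discretization needed?}

Each strategy determines a path $\xi$ through $\E[S_r]=m_r(\xi_r)$. As \eqref{key} below shows, $\beta\xi_r$ is the selling speed that would hold the expected price constant at time $r$. Sales therefore split into two parts. The part $\beta\xi_r\,dr$ earns the integral in $G$. The rest moves the expected price, and its proceeds depend only on the initial and final expected prices. No derivative of $\xi$ remains, and different times interact only through the single number $\int_0^t\xi_r\,dr$.

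The integrand $xm_r(x)$ depends on $r$ when $\sigma>0$, and it is not concave in $x$. However, it lies below each of its tangent lines of positive slope. The path $\xi^*$ is chosen so that the slope is the same for all $r$. The tangent-line bounds can then be integrated, and this replaces the use of Jensen's inequality in \cite{BBF,PSS}.

\section{Concluding Remarks}\label{sec_conclusion}

We have derived Kato's value function and nearly optimal strategy without discrete-time approximation, and we have extended the formula to all holdings when $z>2y$. Like Kato's theorem, our results concern static strategies. The identity $\E[\zeta_rS_r]=\zeta_r\E[S_r]$ is used at the start of the proof, so the argument does not determine the value for strategies that react to the price.

\appendix
\section{Appendix: Proofs}\label{sec_proofs}

\subsection{Proof of Theorem~\ref{th_large}}

\noindent\textbf{Step 1: The proceeds are at most $G(\xi)$.}
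Let $\zeta\in\mathcal{A}_t(\varphi)$. By \eqref{model}, $X_r$ is Gaussian with mean $F+e^{-\beta r}z-\alpha\int_0^re^{-\beta(r-v)}\zeta_v\,dv$ and variance $2(y-y_r)$. Hence $M_r:=\E[S_r]=m_r(\xi_r)$, where
\begin{equation}\label{def_xi}
\xi_r=\frac{2y_r-e^{-\beta r}z}{\alpha}+\int_0^re^{-\beta(r-v)}\zeta_v\,dv .
\end{equation}
The functions $\xi$ and $M$ are absolutely continuous, and differentiation gives
\begin{equation}\label{key}
\zeta_r=\xi'_r+\beta\xi_r+\frac{2\beta y_r}{\alpha}=\beta\xi_r-\frac{M'_r}{\alpha M_r}\qquad\text{a.e.}
\end{equation}
Integrating and using $M_0=s$, we obtain
\[
M_t=s\exp\left(-\alpha\int_0^t\zeta_r\,dr+\alpha\beta\int_0^t\xi_r\,dr\right)\geq L(\xi).
\]
Now multiply \eqref{key} by $M_r$ and integrate. By Tonelli's theorem,
\begin{equation}\label{bound}
\E[W_t]-w=\int_0^t\zeta_rM_r\,dr=\frac{s-M_t}{\alpha}+\beta\int_0^t\xi_rM_r\,dr\leq G(\xi),
\end{equation}
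with equality when $\int_0^t\zeta_r\,dr=\varphi$.

\medskip
\noindent\textbf{Step 2: The path $\xi^*$ maximizes $G$.}
Put $\ell=e^{F+y}\lambda^*/\alpha$. The equation $H(\lambda^*)=0$ says that $\ell=L(\xi^*)$. By \eqref{def_xi_star},
\begin{equation}\label{derivative}
\frac{d}{dx}\bigl\{x(m_r(x)-\ell)\bigr\}=e^{F+y+y_r}\bigl(P(x)-P(\xi^*_r)\bigr).
\end{equation}
Since $P(\xi^*_r)>0$, this is positive for $x<\xi^*_r$ and negative for $x>\xi^*_r$. Therefore
\[
\xi_r\,m_r(\xi_r)-\xi^*_r\,m_r(\xi^*_r)\leq\ell\,(\xi_r-\xi^*_r).
\]
With $\Delta=\alpha\beta\int_0^t(\xi_r-\xi^*_r)\,dr$ we have $L(\xi)=\ell e^{\Delta}$, and so
\[
G(\xi)-G(\xi^*)\leq\frac{\ell}{\alpha}\left(1-e^{\Delta}+\Delta\right)\leq0 .
\]
Together with \eqref{bound}, this proves that $V_t(w,\varphi,s)\leq w+G(\xi^*)$.

\medskip
\noindent\textbf{Step 3: If $\xi^*\geq0$, then $\hat\zeta^\delta$ attains this bound in the limit.}
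Suppose that $\xi^*\geq0$ on $[0,t]$. Clearly $p^*>0$ and $\zeta^*_r\geq\beta\xi^*_r\geq0$. Also $q^*\geq0$, because $H(\lambda^*)=0$ and \eqref{def_xi_star} give
\begin{equation}\label{q_star}
e^{-\alpha q^*}=\frac{\lambda^*}{\alpha}\,e^{\alpha\xi^*_t-y_t}=1-\alpha\xi^*_t .
\end{equation}
Taking the logarithmic derivative of $P(\xi^*_r)=e^{-y_r}\lambda^*/\alpha$, we find
\begin{equation}\label{key_star}
(\xi^*_r)'=-\frac{2\beta y_r}{\alpha}\cdot\frac{1-\alpha\xi^*_r}{2-\alpha\xi^*_r},
\qquad\text{hence}\qquad
\zeta^*_r=(\xi^*_r)'+\beta\xi^*_r+\frac{2\beta y_r}{\alpha}.
\end{equation}
It follows that
\[
\int_0^t\zeta^*_r\,dr=\xi^*_t-\xi^*_0+\beta\int_0^t\xi^*_r\,dr+\frac{y-y_t}{\alpha}=\varphi-p^*-q^* .
\]
Thus $\hat\zeta^\delta$ is admissible and sells exactly $\varphi$ shares. By Step~1, it yields $\E[W_t]=w+G(\xi^\delta)$, where $\xi^\delta$ is its path \eqref{def_xi}. Subtract \eqref{key_star} from \eqref{key} and solve the resulting linear equation, noting that $\xi^\delta_0-\xi^*_0=-p^*$:
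\[
\xi^\delta_r-\xi^*_r=-p^*e^{-\beta r}+\int_0^re^{-\beta(r-v)}\left(\frac{p^*}{\delta}1_{[0,\delta]}(v)+\frac{q^*}{\delta}1_{[t-\delta,t]}(v)\right)dv .
\]
The right-hand side is at most $p^*+q^*$ in absolute value, and it tends to $0$ as $\delta\downarrow0$ for each $r\in(0,t)$. By bounded convergence, $G(\xi^\delta)\to G(\xi^*)$.

\medskip
\noindent\textbf{Step 4: If $\varphi>z/\alpha$, then $\xi^*>0$.}
Since $P(x)\leq e^{-2\alpha x}$, we have $\alpha P^{-1}(e^{-y_r})\leq y_r/2$. As $\beta\int_0^ty_r\,dr\leq y/2$, this gives
\[
H(\alpha)\leq\alpha\exp\left(\frac y4-\alpha\varphi+z-y\right)-\alpha<0 .
\]
Hence $\lambda^*<\alpha$, and $\xi^*_r>P^{-1}(1)=0$ for all $r\in[0,t]$. So Step~3 applies. Moreover $\zeta^*_r>0$, and $q^*>0$ by \eqref{q_star}. \qed

\subsection{Proof of Theorem~\ref{th_all}}

This time put $\ell=e^{F+y}\bar\lambda/\alpha$, so that $\bar H(\bar\lambda)=0$ reads $\ell=L(\bar\xi)$. We have $\ell\leq s$. Otherwise $\bar\lambda/\alpha>e^{z-y}>e^y$, which would force $\bar\xi\equiv0$ and $\ell=se^{-\alpha\varphi}\leq s$.

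Let $\zeta\in\mathcal{A}_t(\varphi)$, and let $\xi$ and $M$ be as in Step~1. From $M_r\leq\ell+(M_r-\ell)^+$ and \eqref{key}, we get
\begin{equation}\label{bound_all}
\E[W_t]-w\leq\ell\varphi+\frac1\alpha\int_{M_t}^s\left(1-\frac{\ell}{x}\right)^+dx+\beta\int_0^t\xi_r\,(m_r(\xi_r)-\ell)^+\,dr .
\end{equation}
The middle term is at most
\[
\frac1\alpha\int_\ell^s\left(1-\frac{\ell}{x}\right)dx=\frac{s-\ell}{\alpha}-\ell\varphi+\ell\beta\int_0^t\bar\xi_r\,dr .
\]
The computation \eqref{derivative}, with $\bar\lambda$ in place of $\lambda^*$, shows that $\bar\xi_r$ maximizes $x(m_r(x)-\ell)$ over $x\geq0$. The maximum is nonnegative, as $x=0$ is allowed. The last integrand in \eqref{bound_all} is either nonpositive or equal to $x(m_r(x)-\ell)$ with $x=\xi_r>0$, so it is at most $\bar\xi_r(m_r(\bar\xi_r)-\ell)$. Adding these bounds gives $\E[W_t]-w\leq G(\bar\xi)$.

For the reverse inequality, suppose first that $\bar\xi\equiv0$, and take $\zeta=(\varphi/\delta)1_{[0,\delta]}$. Its path \eqref{def_xi} is bounded uniformly in $\delta$. The equality case of \eqref{bound}, applied with horizon $\delta$, shows that the expected proceeds tend to $s(1-e^{-\alpha\varphi})/\alpha=G(0)$ as $\delta\downarrow0$.

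Otherwise, there is a $\tau\in(0,t]$ such that $\bar\xi>0$ on $[0,\tau)$ and $\bar\xi=0$ on $(\tau,t]$. For the problem with horizon $\tau$ we then have $\lambda^*=\bar\lambda$ and $\xi^*=\bar\xi\geq0$ on $[0,\tau]$, and the value of $G(\bar\xi)$ is the same for both horizons. By Step~3, the strategies \eqref{strategy} for horizon $\tau$, extended by zero to $[0,t]$, are admissible and have expected proceeds tending to $G(\bar\xi)$. \qed

\end{document}
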